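# The Length Horizon of Logit Composition in Feature Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Logit composition combines autoregressive experts by adding their next-token log-likelihood ratios to a shared background model. It has been claimed to be exact, at every length, whenever the experts act on independent features of the sequence. We show that this fails already for two tokens, and we ask how long the composition survives when the experts are weak. We answer the question for Gaussian autoregressive models. If $k$ experts act on orthogonal features and change every variance by a factor of at most $e^{\varepsilon}$, the worst-case horizon is, up to factors depending only on $k$,

$$\ell_*=\exp\Big(\frac{\pi}{\varepsilon}\cdot\frac{k}{\sqrt{k-1}}\arccos\Big(1-\frac1k\Big)\Big).$$

Below the horizon we determine the worst-case variance inflation and prove an approximate feature-space theorem. Above it, the variance of the composed model can be exponential in the length, although every expert and the intended composition stay close to white noise. The guarantees hold at all lengths if the experts' context windows are below the horizon. The constant in the exponent comes from the speed limit for continuous-time quantum search among $k$ items.

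## 1 Introduction

Adding logits is one of the cheapest ways to make several fine-tuned models work together. Given a background model $p_b$ and experts $p_1,\dots,p_k$, one draws each token from

$$\hat p(y_t\mid y_{<t})=\frac1{Z_t(y_{<t})}\,p_b(y_t\mid y_{<t})\prod_{i=1}^k\frac{p_i(y_t\mid y_{<t})}{p_b(y_t\mid y_{<t})}.\tag{1}$$

Kumar, Bucarelli and Natale [1] prove that this rule is correct when the experts take turns, so that at most one of them departs from the background at each position. Many skills, such as writing styles, act at every position. For these, Theorem 3 of [1] asserts that it suffices for the experts to act on independent blocks of a feature vector $\mathcal D(y)$, with $\mathcal D$ smooth and invertible. They conclude that correctness transfers to any length at which this hypothesis holds. For diffusion models and orthogonal $\mathcal D$, the corresponding statement is true [2].

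The autoregressive proof, however, identifies $\hat p$ with the sequence-level product $p_*=p_b\prod_i(p_i/p_b)$. This drops the normalizers $Z_t$, which equal one when the experts take turns but not in general. The feature-space theorem holds for $p_*$ and fails for $\hat p$. The turn-taking results of [1] are unaffected.

One would still expect weak experts on independent features to compose approximately. **For how many tokens does this remain true?**

### Example: a bass expert and a treble expert

Let the background be stationary Gaussian white noise. Expert 1 multiplies the power at frequencies $|\omega|<\pi/2$ by $e^\varepsilon$, and expert 2 does the same at the remaining frequencies. They act on disjoint Fourier features, and the intended composition is slightly louder white noise.

The natural parameters of their next-token laws, given the infinite past, are the Taylor coefficients of $e^{-\varepsilon/2}\exp(\mp\frac\varepsilon\pi\arctan z)$. Rule (1) adds these and subtracts $1$, which gives the autoregressive filter

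$$2e^{-\varepsilon/2}\cosh\Big(\frac\varepsilon\pi\arctan z\Big)-1 .$$

For every $0<\varepsilon<2\log2$, this filter vanishes inside the unit disc, at $z=\mathrm i\tanh\big(\frac\pi\varepsilon\arccos(e^{\varepsilon/2}/2)\big)$. The composed recursion is therefore unstable, however weak the experts are. When each expert doubles the power in its band, the unstable mode grows by a factor $e$ about every 620 tokens. As $\varepsilon\to0$, this scale is of order $\exp(2\pi^2/(3\varepsilon))$, which we will show is the worst case for two experts.

**Our Contributions**

- We give a two-token counterexample to the feature-space theorem, and prove an approximate version for Gaussian models with constants independent of $k$ (Theorem 1).
- We determine the worst-case variance inflation at every length below $\ell_*$ (Theorem 2).
- We prove that $\ell_*$ is the horizon up to constant factors, with exponential divergence beyond it (Theorem 3).
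- We treat weighted merging. Averaging logits also diverges, and the threshold on the total weight for stability at all lengths is $1/2$ (Theorem 4).

**Paper organization:** Section 2 discusses earlier work. Section 3 states the main results with proof sketches, Section 4 treats weights, and Section 5 concludes. Appendix A collects notation, and Appendix B contains the complete proofs.

## 2 Related Work

**Composition of generative models.** Logit arithmetic is used for controlled generation [3] and multi-objective decoding [4]. That locally and globally normalized decoding differ is well known; see, for example, [5]. Our subject is the size of this difference under the factorization hypothesis of [1]. That hypothesis and the notion of projective composition are due to Bradley et al. [2], who also warn that nonlinear feature maps can obstruct diffusion sampling. Soiffer et al. [6] compute the error of naive score composition for commuting Gaussians. In our setting, diffusion sampling with exact scores has no such error.

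**Triangular factorization.** Triangular truncation of $\ell\times\ell$ matrices has norm of order $\log\ell$ [7], with leading constant $1/\pi$ [8]. Spectral factorization is likewise discontinuous in the uniform norm [9]. The closest quantitative tool we know is the Edelman–Mascarenhas inequality [10], in the form $\|U-I\|\le2\log_2(4\ell)\|U^\top U-I\|$ for a Cholesky factor $U$ [11, Lemma 12]. Applied to each expert separately, it gives stability of (1) for $\log\ell\le c/(k\varepsilon)$. We remove the factor $k$, find the exact constant, and prove matching instability.

**Quantum search.** Farhi and Gutmann [12] introduced continuous-time search. Mochon [13] found its exact optimal time, which is governed by the speed $\sqrt{k-1}/k$. Our stability proof reduces logit composition to an approximate version of these dynamics and then adapts the speed-limit argument. Our extremal experts are built from Fenner's search Hamiltonian [14]. We also use Naimark's dilation and the easy half of Nehari's theorem, and we prove the forms we need.

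## 3 Theory: How Long Feature-Space Composition Lasts

The prompt is fixed and omitted. Tokens lie in $\mathbb R^n$, and matrices on $\mathbb R^{n\ell}$ are viewed as $\ell\times\ell$ arrays of $n\times n$ blocks. Matrix norms are operator norms, and $k\ge2$. The constants $C,c>0$ are absolute, while $C_k,c_k,\varepsilon_k>0$ depend only on $k$. Their values may change between occurrences.

### 3.1 Gaussian experts on orthogonal features

**Definition 1 ($\varepsilon$-factorized family).** The models $p_b=\mathcal N(0,I)$ and $p_i=\mathcal N(0,\Sigma_i)$ form an *$\varepsilon$-factorized family* if there are orthogonal projections $P_1,\dots,P_k$, with $P_iP_j=0$ for $i\ne j$, such that

$$\Sigma_i-I=P_i(\Sigma_i-I)P_i,\qquad e^{-\varepsilon}I\preceq\Sigma_i\preceq e^\varepsilon I .$$

This is the feature-space hypothesis of [1] with an orthogonal feature map, together with a bound on the strength of each expert. The intended composition is $p_*=\mathcal N(0,\Sigma_*)$, where

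$$\Sigma_*=I+\sum_i(\Sigma_i-I),\qquad\Sigma_*^{-1}=I+\sum_i(\Sigma_i^{-1}-I).$$

In particular, $e^{-\varepsilon}I\preceq\Sigma_*\preceq e^\varepsilon I$.

The white background is only a normalization. Rule (1) commutes with causal smooth changes of variables, because every conditional acquires the same Jacobian and the exponents sum to one. Causal whitening therefore reduces any centered Gaussian family that factorizes under an invertible linear map to this form. Nonzero means would not affect the covariance of $\hat p$.

Each expert has conditionals

$$p_i(y_t\mid y_{<t})\propto\exp\big(-\tfrac12y_t^\top(D_i)_{tt}\,y_t-y_t^\top(B_iy)_t\big),$$

with $D_i\succ0$ block diagonal and $B_i$ strictly block lower triangular. Put $A_i=D_i+B_i$. Under $p_i$ we have $A_iy\sim\mathcal N(0,D_i)$, so

$$\Sigma_i=A_i^{-1}D_iA_i^{-\top}.\tag2$$

Rule (1) adds natural parameters. It is well defined when $\hat D=I+\sum_i(D_i-I)\succ0$, which we show holds for $\varepsilon\le1/4$. Then $\hat p=\mathcal N(0,\hat\Sigma)$, where

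$$\hat A=I+\sum_i(A_i-I),\qquad\hat\Sigma=\hat A^{-1}\hat D\hat A^{-\top}.\tag3$$

**Definition 2 (Window).** A family has *window* $W\ge2$ if $(B_i)_{ts}=0$ whenever $t-s\ge W$. Every family of length $\ell\ge2$ has window $\ell$.

**A two-token counterexample.** Take $n=1$, $\ell=2$ and the features $(y_1\pm y_2)/\sqrt2$. Let each expert double the variance of its own feature. Under the two experts,

$$y_1\sim\mathcal N(0,3/2),\qquad y_2\mid y_1\sim\mathcal N(\pm y_1/3,\,4/3).$$

The composed precisions are $\frac23+\frac23-1$ and $\frac34+\frac34-1$, and the linear terms cancel. Thus $\hat\Sigma=\mathrm{diag}(3,2)$. Each feature has variance $5/2$, whereas Theorem 3 of [1] predicts $2$.

### 3.2 Composing below the horizon

Define

$$\gamma=\frac{\sqrt{k-1}}k,\qquad f(\theta)=1-k(1-\cos\gamma\theta),\qquad\theta_*=\frac{\arccos(1-1/k)}\gamma,\qquad\ell_*=e^{\pi\theta_*/\varepsilon}.$$

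Thus $\theta_*$ is the first positive zero of $f$. With $x=(2k)^{-1/2}$ we can write $\theta_*=\sqrt{2k/(k-1)}\cdot\arcsin(x)/x$, so $\theta_*$ decreases from $2\pi/3$ to $\sqrt2$ as $k$ grows.

| Number of experts | 2 | 3 | 4 | $k\to\infty$ |
|---|---|---|---|---|
| $\varepsilon\log\ell_*$ | $2\pi^2/3\approx6.58$ | $5.61$ | $5.24$ | $\sqrt2\,\pi\approx4.44$ |

**Theorem 1 (Approximate feature-space composition).** *Let $\varepsilon\le1/4$. Every $\varepsilon$-factorized family with window $W\le\ell_*$, of any length, satisfies*

$$\|\hat\Sigma^{-1}-\Sigma_*^{-1}\|\le C(\varepsilon\log W)^2 .$$

*Proof sketch.* The terms linear in the $B_i$ cancel exactly. The remaining terms are quadratic in signed sums of the $B_i$. Orthogonality of the features bounds every such sum by $C\varepsilon\log W$. See Appendix B.3. ∎

When $\varepsilon\log W$ is of order one, so is the error. We then measure the damage by $\|\hat\Sigma\|$, the largest variance of a unit linear statistic of the output. Under the intended composition this is at most $e^\varepsilon$.

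**Theorem 2 (Worst-case variance inflation).**

1. *For $\varepsilon\le1/4$, every $\varepsilon$-factorized family with window $W\le\ell_*$ satisfies*
$$\|\hat\Sigma\|^{-1/2}\ge f\big(\tfrac\varepsilon\pi\log W\big)-C\varepsilon .$$
2. *For $\varepsilon\le\varepsilon_k$, every $n$ and every $2\le\ell\le\ell_*$, some $\varepsilon$-factorized family of length $\ell$ satisfies*
$$\|\hat\Sigma\|^{-1/2}\le f\big(\tfrac\varepsilon\pi\log\ell\big)+C_k\varepsilon .$$

*Proof sketch.* Damp the lag-$j$ blocks of each $A_i$ by $r^j$, and increase $r$ from $0$ to $1-1/W$. In the time variable $\tau=\log\frac{1+r}{1-r}$, this takes about $\log W$ units. For a unit vector $v$, the $k$ vectors $A_i^\top v$ start near $v$ and, up to small errors, rotate. Their generators are averages of matrices with mutually orthogonal ranges, like the $k$ oracles of a search problem. This limits the angular speed at which the vectors spread to $\gamma\varepsilon/\pi$. Their sum therefore has norm at least about $k\cos(\gamma\frac\varepsilon\pi\log W)$, and (3) subtracts $(k-1)v$.

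For the converse, we build filters that perform the fastest rotation, and append tokens to make them exactly factorized. See Appendices B.1–B.3. ∎

Since $1-f(\theta)\ge c\theta^2$ on $[0,\theta_*]$, the families in part 2 satisfy $\|\hat\Sigma^{-1}-\Sigma_*^{-1}\|\ge c(\varepsilon\log\ell)^2-C_k\varepsilon$. Theorem 1 is therefore tight up to constants once $\log\ell\ge C_k/\sqrt\varepsilon$. At that scale the worst-case error overtakes the intended effect $\varepsilon$ of the experts.

### 3.3 Length generalization

**Theorem 3 (The horizon).**

1. *For $\varepsilon\le1/4$, every $\varepsilon$-factorized family with window $W\le c\,\ell_*$ has $\|\hat\Sigma\|\le\varepsilon^{-2}$, whatever its length. If $W\le\ell_*^{1-\delta}$ and $\varepsilon\le c\delta$, then $\|\hat\Sigma\|\le4/\delta^2$.*
2. *For $\varepsilon\le\varepsilon_k$, every $n$ and every $\ell\ge C_k\ell_*$, some $\varepsilon$-factorized family of length $\ell$ has*
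$$\|\hat\Sigma\|\ge\varepsilon^{-2}\exp(c_k\,\ell/\ell_*).$$

*Proof sketch.* Part 1 follows from Theorem 2 and the concavity of $f$. For part 2, the composed extremal filter has a zero at distance of order $1/\ell_*$ inside the unit circle. See Appendix B.3. ∎

The divergence in part 2 is visible in a single expert's own features. Enlarge $P_1$ so that $\sum_iP_i=I$. Then $\|\hat\Sigma\|\le\sum_i\|P_i\hat\Sigma P_i\|$, so one marginal that projective composition should preserve has variance at least $\|\hat\Sigma\|/k$.

## 4 Model Merging

Merging methods often scale down each expert's contribution. Raise every ratio $p_i/p_b$ in (1) to a power $\lambda\in(0,1]$, and write $\Lambda=k\lambda$ for the total weight. Then $\Lambda=k$ is rule (1), and $\Lambda=1$ is logit averaging. Equation (3) holds with

$$\hat A=I+\lambda\sum_i(A_i-I),\qquad\hat D=I+\lambda\sum_i(D_i-I).$$

Put $f(\theta)=1-\Lambda(1-\cos\gamma\theta)$. For $\Lambda\ge1/2$, put $\theta_*=\gamma^{-1}\arccos(1-1/\Lambda)$ and $\ell_*=e^{\pi\theta_*/\varepsilon}$.

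**Theorem 4 (Weighted composition).** *With all constants allowed to depend on $k$ and $\lambda$, the following hold.*

1. *If $\Lambda\ge1$, Theorems 2 and 3 hold with these $f$ and $\ell_*$.*
2. *If $\Lambda\ge1/2$, the divergence in Theorem 3(2) holds.*
3. *If $\Lambda<1/2$ and $\varepsilon\le1/4$, every $\varepsilon$-factorized family satisfies $\|\hat\Sigma\|^{-1/2}\ge1-2\Lambda-2\varepsilon$, whatever its length and window.*

Subtracting the background is therefore not the sole cause of the instability. Averaging subtracts nothing and still diverges, at $\log\ell_*=\pi^2k/(2\varepsilon\sqrt{k-1})$. The growth like $\sqrt k$ is that of quantum search.

## 5 Conclusion

Independence in feature space does not make logit composition exact. For Gaussian experts of strength $\varepsilon$, it does keep the composition stable for exponentially many tokens in $1/\varepsilon$, and we have found the exact exponent for every number of experts. Success at one length does not certify success at another, even if the factorization is exact at both. A context window below the horizon gives a guarantee at all lengths.

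**Limitations.** Our results are worst-case statements about Gaussian models with linear features, and about their causal reparameterizations. We do not treat finite vocabularies or general nonlinear features, and we report no experiments. The divergent families use windows that grow with their length. The horizon shrinks when a third expert is added, but we do not claim that this explains the degradation that [1] observed in language models.

## A Notation

| Symbol | Meaning |
|---|---|
| $n,\ell,W$ | Token dimension, length, window |
| $k,\varepsilon$ | Number and strength of the experts |
| $\Sigma_i,\Sigma_*,\hat\Sigma$ | Covariances of expert $i$, the intended composition, and the logit composition |
| $P_i$ | Projection onto the features of expert $i$ |
| $A_i=D_i+B_i$ | Natural parameters of the conditionals of expert $i$ |
| $\lambda,\Lambda$ | Weight of one expert, total weight |
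| $\gamma,f,\theta_*,\ell_*$ | Search speed, inflation profile, its first zero, horizon |
| $s_{\min}$ | Smallest singular value |

## B Main Theory

### B.1 The stability estimate

**Lemma 1.** *Consider an $\varepsilon$-factorized family with $\varepsilon\le1/4$ and window $W$. Put $\theta=\frac\varepsilon\pi\log W$, and let $\sigma\in[-1,1]^k$. Then*

(a) $\|\sum_i\sigma_i(D_i-I)\|\le2\varepsilon$.

*If $\theta\le T$, then there is a constant $C_T$, depending only on $T$, such that*

(b) $\|\sum_i\sigma_iB_i\|\le C_T\,\varepsilon\log W$;

(c) $s_{\min}(\sum_iA_i)\ge k\cos\gamma\theta-C_T\,\varepsilon$, *provided $\gamma\theta\le\pi/2$.*

*Proof.* **Step 1: extension to the disc.** For a block matrix $M$ and $z=re^{\mathrm i\omega}$, define

$$M[z]_{st}=r^{|t-s|}e^{\mathrm i(t-s)\omega}M_{st}.$$

Then $M[re^{\mathrm i\omega}]=U_\omega^*M[r]U_\omega$ with $U_\omega=\mathrm{diag}(e^{\mathrm it\omega}I_n)$. In particular, for $|z|=1$ the map $M\mapsto M[z]$ is a unitary conjugation. For every $z$ it is multiplicative on block lower triangular matrices.

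Fix a real unit vector $v$ and put

$$u_i(z)=A_i^\top[z]\,v,\quad w_i(z)=(A_i^{-1}D_i)[z]\,v,\quad m_i=\frac{w_i+u_i}2,\quad d_i=\frac{w_i-u_i}2 .$$

Here $u_i$ is a polynomial in $z$ and $w_i$ is a polynomial in $\bar z$, with $u_i(0)=D_iv$ and $w_i(0)=v$. For $r\in[0,1)$, multiplicativity gives

$$\|m_i(r)\|^2-\|d_i(r)\|^2=\langle u_i(r),w_i(r)\rangle=v^\top D_iv.\tag4$$

By (2), $\Sigma_iA_i^\top=A_i^{-1}D_i$. So on the unit circle $w_i=\Sigma_i[z]u_i$, or equivalently

$$d_i(z)=K_i[z]\,m_i(z),\qquad K_i=(\Sigma_i-I)(\Sigma_i+I)^{-1}.\tag5$$

The matrix $K_i=P_iK_iP_i$ is symmetric, and $\|K_i\|\le\kappa:=\tanh(\varepsilon/2)\le\varepsilon/2$.

**Step 2: equations of motion.** Put $r=\tanh(\tau/2)$, and let a dot denote $d/d\tau$. Let $\mathbb E$ denote the uniform average over $\zeta=e^{\mathrm i\omega}$. A tilde means evaluation at the boundary point $(\zeta+r)/(1+r\zeta)$. Symbols without a tilde are evaluated at $r$. For each $\zeta$, the $\tilde P_i$ are orthogonal projections with mutually orthogonal ranges.

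As functions of $\zeta$, $\tilde u_i-u_i$ has only positive frequencies and $\tilde w_i-w_i$ has only negative ones. Since $\dot r=(1-r^2)/2$, their first Fourier coefficients are $\mathbb E[\tilde u_i\bar\zeta]=2\dot u_i$ and $\mathbb E[\tilde w_i\zeta]=2\dot w_i$. It follows that $\mathbb E\tilde d_i=d_i$ and

$$\dot u_i=-\mathbb E[\tilde d_i\bar\zeta],\qquad\dot m_i=\mathrm i\,\mathbb E[\tilde d_i\sin\omega].\tag6$$

Orthogonality of positive and negative frequencies also gives

$$\mathbb E\|\tilde m_i-m_i\|^2=\mathbb E\|\tilde d_i-d_i\|^2\le\mathbb E\|\tilde d_i\|^2.\tag7$$

Let $R^2=\sum_i\mathbb E\|\tilde P_i\tilde m_i\|^2$. By (5), the vectors $\tilde d_i$ are mutually orthogonal for each $\zeta$, and

$$\mathbb E\Big\|\sum_i\sigma_i\tilde d_i\Big\|^2\le\sum_i\mathbb E\|\tilde d_i\|^2\le\kappa^2R^2.\tag8$$

**Step 3: a bound on $R$ independent of $k$.** Let $X^2=\sum_i\|m_i-v\|^2$, and write $\tilde m_i=v+(m_i-v)+(\tilde m_i-m_i)$. Using $\sum_i\|\tilde P_iv\|^2\le1$, (7) and (8), we get

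$$R\le1+X+\kappa R.$$

At $\tau=0$ we have $m_i-v=-d_i$, so $X\le\kappa R$, and hence $R\le2$. Since $(D_i-I)v=-2d_i(0)$, (8) now gives (a).

For almost every $\tau$, (6) and (8) give $\dot X\le\kappa R\le2\kappa(1+X)$. By Grönwall's inequality, $R\le2(1+X)\le3e^{\varepsilon\tau}$. Put $r_1=1-1/W$ and $\tau_1=\log(2W-1)$. Since $\varepsilon\tau_1\le\pi T+1$, we have $R\le C_T$ on $[0,\tau_1]$.

**Step 4: the speed limit.** By (5) and (6),

$$\dot m_i=H_im_i+\xi_i,\qquad H_i=\mathrm i\,\mathbb E[\tilde K_i\sin\omega],\qquad\xi_i=\mathrm i\,\mathbb E[\tilde K_i(\tilde m_i-m_i)\sin\omega].$$

Each $H_i$ is skew-Hermitian. By (7) and (8), $(\sum_i\|\xi_i\|^2)^{1/2}\le\kappa^2R$.

Let $\mu=\frac1k\sum_im_i$ and $\delta_i=m_i-\mu$. Define $\rho>0$ and $\phi\in[0,\pi/2]$ by

$$Y:=\Big(\sum_i\|\delta_i\|^2\Big)^{1/2}=\rho\sin\phi,\qquad Z:=\sqrt k\,\|\mu\|=\rho\cos\phi .$$

By (4) and (a), $\rho^2=\sum_i\|m_i\|^2\ge k-2\varepsilon$. Put $S=\mathrm{Re}\sum_i\langle\delta_i,H_i\mu\rangle$. Since the $H_i$ are skew-Hermitian and $\sum_i\delta_i=0$,

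$$|Y\dot Y-S|\le\kappa^2RY,\qquad|Z\dot Z+S|\le\kappa^2RZ.\tag9$$

We next bound $S$. Apply Cauchy–Schwarz to $\tilde P_i\delta_i=-\sum_{j\ne i}\tilde P_i\delta_j$ and rearrange, which gives

$$\|\tilde P_i\delta_i\|^2\le\Big(1-\frac1k\Big)\sum_j\|\tilde P_i\delta_j\|^2 .$$

Summing over $i$ yields $\sum_i\|\tilde P_i\delta_i\|^2\le(1-\frac1k)Y^2$. We also have $\sum_i\|\tilde P_i\mu\|^2\le Z^2/k$ and $\mathbb E|\sin\omega|=2/\pi$. Therefore

$$|S|\le\kappa\,\mathbb E\Big[|\sin\omega|\sum_i\|\tilde P_i\delta_i\|\,\|\tilde P_i\mu\|\Big]\le\frac\varepsilon\pi\,\gamma\,YZ.\tag{10}$$

The function $\phi$ is Lipschitz. Where $YZ>0$, it satisfies $\dot\phi=(Z\dot Y-Y\dot Z)/\rho^2$. Where $YZ=0$, it takes an extreme value, so its derivative vanishes if it exists. Thus (9) and (10) give, almost everywhere,

$$|\dot\phi|\le\frac{\varepsilon\gamma}\pi+\frac{\sqrt2\,\kappa^2R}\rho .$$

Initially $\sin\phi\le X/\rho\le2\kappa/\rho$. Integrating, and using $\gamma\le k^{-1/2}$, we obtain

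$$\phi(\tau_1)\le\gamma\theta+h,\qquad h=C_T\,\varepsilon/\sqrt k.$$

If $\gamma\theta\le\pi/2$, it follows that

$$\cos\phi(\tau_1)\ge\cos\gamma\theta-h(\gamma\theta+h)\ge\cos\gamma\theta-C_T\,\varepsilon/k.$$

Now $\|\sum_im_i\|=\sqrt k\,\rho\cos\phi\ge(k-2\varepsilon)\cos\phi$, and $\|\sum_id_i\|\le\kappa R$ by (8). Since $u_i=m_i-d_i$,

$$\Big\|\sum_iA_i^\top[r_1]\,v\Big\|\ge k\cos\gamma\theta-C_T\,\varepsilon.\tag{11}$$

**Step 5: reaching the boundary.** The matrix polynomial $F(z)=\sum_i\sigma_iA_i^\top[z]$ has real coefficients and degree less than $W$. Since $v$ was arbitrary, (6) and (8) give $\|\frac d{d\tau}F(r)\|\le C_T\varepsilon$ on $[0,\tau_1]$. Hence

$$\|F(r_1)-F(0)\|\le C_T\,\varepsilon\log W,\qquad\|F'(r_1)\|\le C_T\,\varepsilon W.$$

By Step 1, $\|F'(z)\|$ depends only on $|z|$. The maximum principle for $z^{-(W-1)}F'(z)$ on $|z|\ge r_1$ then gives

$$\|F'(r)\|\le r_1^{-(W-1)}\|F'(r_1)\|\le e\,\|F'(r_1)\|\qquad(r_1\le r\le1).$$

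So $\|F(1)-F(r_1)\|\le C_T\varepsilon$. Since $F(1)-F(0)=\sum_i\sigma_iB_i^\top$, this proves (b). Taking all $\sigma_i=1$ and using (11) proves (c). ∎

### B.2 The extremal experts

The next lemma turns suitable models of a prefix into an exactly factorized family.

**Lemma 2 (Completion).** *Let $\Sigma_i$ and $V_i\succ0$ be real symmetric $N\times N$ matrices with*

$$\pm(\Sigma_i-I)\preceq V_i,\qquad\sum_iV_i=\eta I,\qquad\eta\le1-e^{-\varepsilon}.$$

*Then there is an $\varepsilon$-factorized family on $kN$ scalar tokens whose first $N$ tokens have covariances $\Sigma_1,\dots,\Sigma_k$.*

*Proof.* Stacking the matrices $(V_i/\eta)^{1/2}$ gives a $kN\times N$ matrix with orthonormal columns. Complete it to an orthogonal matrix $\mathcal D$. Let $T_i$ be the $kN\times kN$ matrix that is zero except for its $i$th diagonal block, which is $\eta V_i^{-1/2}(\Sigma_i-I)V_i^{-1/2}$. Then $\|T_i\|\le\eta$, so the covariances $I+\mathcal D^\top T_i\mathcal D$ form an $\varepsilon$-factorized family. Their leading $N\times N$ blocks are the $\Sigma_i$. ∎

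**Lemma 3.** *Fix $\lambda\in(0,1]$, and let $f(\theta)=1-\Lambda(1-\cos\gamma\theta)$. For $\varepsilon\le\varepsilon_k$ there is a $\beta>0$ with $|\beta-\varepsilon/\pi|\le C_k\varepsilon^2$ and the following property. For every $n$ and every $\ell\ge2k^2$, with $M=\lfloor\ell/k^2\rfloor$, some $\varepsilon$-factorized family of length $\ell$ has a weighted composition satisfying*

$$\|\hat\Sigma\|^{-1/2}\le|f(\beta\tau)|+C_k\,\varepsilon\exp(-2Me^{-\tau})\qquad\text{for all }0<\tau\le\log M.$$

*Proof.* It suffices to treat $n=1$, since for larger $n$ we can take $n$ independent copies.

**Step 1: the filters.** In $\mathbb R^k$, let $a=k^{-1/2}(1,\dots,1)^\top$ and $a_i=(e_i-a/\sqrt k)/\sqrt{1-1/k}$. The $a_i$ are unit vectors orthogonal to $a$, and they sum to zero. Put

$$J_i=\gamma(a_ia^\top-aa_i^\top),\qquad E_i=\tfrac1kaa^\top+(1-\tfrac1k)a_ia_i^\top .$$

Then $\sum_iE_i=I$. The Hermitian matrices $E_i\mp\mathrm iJ_i$ are supported on the span of $a$ and $a_i$, where they have trace $1$ and determinant $0$. Hence $\pm\mathrm iJ_i\preceq E_i$.

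For $0<\beta\le1$ and $|z|<1$, define

$$G_i(z)=\exp\Big(\beta J_i\log\frac{1+z}{1-z}\Big).$$

This function has real Taylor coefficients, and $G_i(0)=I$. The logarithm has imaginary part in $[-\pi/2,\pi/2]$ and $J_i$ is skew-symmetric, so $G_i$ and $G_i^{-1}$ are bounded by an absolute constant. At $z=e^{\mathrm i\omega}\ne\pm1$,

$$G_iG_i^*=G_i^*G_i=\exp\big(\pi\beta\,\mathrm{sgn}(\sin\omega)\,\mathrm iJ_i\big).\tag{12}$$

Let $\mathsf G_i$ be convolution by the Taylor coefficients of $G_i$, acting on square-summable sequences $\mathbb Z\to\mathbb C^k$. Both $\mathsf G_i$ and $\mathsf G_i^{-1}$ are lower triangular. Let $\mathsf P_{\le j}$, $\mathsf P_{>j}$ and $\mathsf P$ be the projections onto the indices $\le j$, $>j$ and $1,\dots,M$. If $\mathsf G$ is either $\mathsf G_i$ or $\mathsf G_i^{-1}$, then $(\mathsf G^*)^{-1}$ is upper triangular. So (12) gives

$$\|\mathsf P_{>j}\,\mathsf G\,\mathsf P_{\le j}\|\le\|\mathsf G-(\mathsf G^*)^{-1}\|\le\|\mathsf G\mathsf G^*-I\|\,\|\mathsf G^{-1}\|\le C\beta.\tag{13}$$

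**Step 2: exact factorization.** The compression $A_i=\mathsf P\mathsf G_i\mathsf P$ is a real lower triangular $kM\times kM$ matrix with unit diagonal. It defines an expert on $kM$ scalar tokens, with $D_i=I$ and $A_i^{-1}=\mathsf P\mathsf G_i^{-1}\mathsf P$. Its covariance is

$$\Sigma_i=\mathsf P\mathsf G_i^{-1}(\mathsf G_i^{-1})^*\mathsf P-\mathsf P\mathsf G_i^{-1}\mathsf P_{\le0}(\mathsf G_i^{-1})^*\mathsf P .$$

The second term has norm at most $C\beta^2$ by (13). The first is the compression of a convolution whose symbol, by (12), is $I-\pi\beta\,\mathrm{sgn}(\sin\omega)\,\mathrm iJ_i+O(\beta^2)$. Consequently

$$\pm(\Sigma_i-I)\preceq V_i:=\pi\beta\,I_M\otimes E_i+C\beta^2I,\qquad\sum_iV_i=(\pi\beta+Ck\beta^2)I .$$

Choose $\beta>0$ with $\pi\beta+Ck\beta^2=1-e^{-\varepsilon}$, so that $|\beta-\varepsilon/\pi|\le C_k\varepsilon^2$. Lemma 2 extends these experts to an $\varepsilon$-factorized family of length $k^2M$. Pad it to length $\ell$ with independent standard Gaussian tokens.

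The composition of the extended family is well defined by Lemma 1(a), and its first $kM$ conditionals are unchanged by the extension. The leading block of $\hat\Sigma$ is therefore $(\hat A^\top\hat A)^{-1}$, where now

$$\hat A=\mathsf P\hat{\mathsf G}\mathsf P,\qquad\hat{\mathsf G}=I+\lambda\sum_i(\mathsf G_i-I).$$

In particular, $\|\hat\Sigma\|^{-1/2}\le s_{\min}(\hat A)$.

**Step 3: a test vector.** Let $r=\tanh(\tau/2)$. Then $G_i(r)^\top a=\cos(\gamma\beta\tau)\,a-\sin(\gamma\beta\tau)\,a_i$. Since $\sum_ia_i=0$,

$$\Big(I+\lambda\sum_i(G_i(r)-I)\Big)^{\!\top}a=f(\beta\tau)\,a .$$

Let $x=(r^ta)_{1\le t\le M}$ and $x'=(r^ta)_{t>M}$. The last identity says that $\mathsf P\hat{\mathsf G}^*(x+x')=f(\beta\tau)\,x$. By (13),

$$\|\hat A^\top x\|\le|f(\beta\tau)|\,\|x\|+C\Lambda\beta\,\|x'\| .$$

Finally, $\|x'\|/\|x\|=r^M/\sqrt{1-r^{2M}}$. Since $\log(1/r)\ge2e^{-\tau}$ and $\tau\le\log M$, we have $r^M\le\exp(-2Me^{-\tau})\le e^{-2}$. This gives the stated bound. ∎

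### B.3 Proofs of the theorems

**Proof of Theorem 1.** Expanding (2) gives

$$\Sigma_i^{-1}=D_i+B_i+B_i^\top+B_i^\top D_i^{-1}B_i .$$

The same expansion holds for $\hat\Sigma^{-1}$, with $\hat D$ and $\hat B=\sum_iB_i$. Subtracting,

$$\hat\Sigma^{-1}-\Sigma_*^{-1}=\hat B^\top\hat D^{-1}\hat B-\sum_iB_i^\top D_i^{-1}B_i .$$

Lemma 1(a) gives $\hat D\succeq I/2$ and $D_i\succeq I/2$. The sum $\sum_iB_i^\top B_i$ is the average of $(\sum_i\sigma_iB_i)^\top(\sum_i\sigma_iB_i)$ over all $\sigma\in\{\pm1\}^k$. So Lemma 1(b), with $T=2\pi/3$, bounds both terms by $C(\varepsilon\log W)^2$. ∎

We prove Theorems 2 and 3 for every total weight $1\le\Lambda\le k$. We apply Lemma 1 with $T=2\pi/3$ when $\Lambda=k$, so that its constants are absolute, and with $T=\theta_*$ otherwise. In all these cases $\gamma\theta_*\le\pi/2$.

**Proof of Theorem 2.** We have $\hat A=\lambda\sum_iA_i-(\Lambda-1)I$, so Lemma 1(c) gives $s_{\min}(\hat A)\ge f(\frac\varepsilon\pi\log W)-C_T\varepsilon$. By (3) and Lemma 1(a),

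$$\|\hat\Sigma\|^{-1/2}\ge(1+2\varepsilon)^{-1/2}s_{\min}(\hat A)\ge(1-\varepsilon)\,s_{\min}(\hat A).\tag{14}$$

Since $f\le1$, part 1 follows.

For part 2 with $\ell\ge2k^2$, apply Lemma 3 with $\tau=\log M$. Because $\ell\le\ell_*$, we have $|\beta\tau-\frac\varepsilon\pi\log\ell|\le C_k\varepsilon$. The claim follows, as $f$ is Lipschitz and is nonnegative on $[0,\theta_*]$. For $\ell<2k^2$ we have $f(\frac\varepsilon\pi\log\ell)\ge1-C_k\varepsilon$, so the family with all $p_i=p_b$ suffices. ∎

**Proof of Theorem 3.** The function $f$ is concave on $[0,\theta_*]$, with $f(0)=1$ and $f(\theta_*)=0$. Hence

$$f\big(\tfrac\varepsilon\pi\log W\big)\ge1-\frac{\log W}{\log\ell_*}=\frac{\varepsilon}{\pi\theta_*}\log\frac{\ell_*}W .$$

For small enough $c$, Theorem 2(1) then gives $\|\hat\Sigma\|^{-1/2}\ge\varepsilon$ when $W\le c\,\ell_*$. It gives $\|\hat\Sigma\|^{-1/2}\ge\delta/2$ when $W\le\ell_*^{1-\delta}$ and $\varepsilon\le c\delta$. This is part 1.

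For part 2, take $\tau=\theta_*/\beta$, so that $f(\beta\tau)=0$ and $e^\tau\le C_k\ell_*$. Once $\ell/\ell_*$ exceeds a sufficiently large constant, $\tau\le\log M$, and Lemma 3 gives

$$\|\hat\Sigma\|^{-1/2}\le C_k\,\varepsilon\exp(-c_k\,\ell/\ell_*).$$

Enlarging the threshold on $\ell/\ell_*$ absorbs the factor $C_k$. ∎

**Proof of Theorem 4.** Part 1 has just been proved. The proof of Theorem 3(2) used only Lemma 3 and $f(\theta_*)=0$, so it also gives part 2.

For part 3, (2) and Lemma 1(a) give $\|A_i\|^2\le\|D_i\|\,\|\Sigma_i^{-1}\|\le(1+2\varepsilon)^2$. Since $\hat A=(1-\Lambda)I+\lambda\sum_iA_i$ and $\Lambda<1/2$,

$$s_{\min}(\hat A)\ge1-\Lambda-\Lambda(1+2\varepsilon)\ge1-2\Lambda-\varepsilon .$$

Inequality (14) holds for every $\lambda\in(0,1]$ and completes the proof. ∎
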